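# Learning to Assist Human Decisions without Eliciting Human Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

When an AI model assists a decision maker, the best decision depends on both the AI's confidence and her own. Recent work shows that, if the two are aligned, the best decision can be learned quickly by a learner who observes both confidences and every outcome. The decision maker must therefore either do the learning herself or report her confidence in every case. In this paper, we show that alignment makes both unnecessary.

We consider an assistant that only chooses which confidence value to display to a decision maker with unknown monotone trust. It never observes her confidence, and it observes the outcome only after a positive decision. Let $\mathcal H$ and $\mathcal B$ be the human and AI confidence scales. We first show that, if the optimal policy is merely monotone, hiding the human confidence raises the regret from $O(\sqrt{T\log|\mathcal H|})$ to $\Omega(\min\{\sqrt{|\mathcal H|T},T^{2/3}\})$. We then give an efficient assistant that, under perfect alignment, attains regret $\tilde O(\sqrt{\min\{|\mathcal H|,|\mathcal B|\}\,T})$ against the optimal decisions, even on adversarial sequences. Up to logarithmic factors, no learner does better, including one who observes everything. The result extends to every class of policies monotone in the human confidence, to decision makers who revise their trust, and to imperfect alignment.

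## 1 Introduction

A decision maker assisted by an AI model holds two pieces of evidence, the model's confidence and her own, and combining them well is difficult. Corvelo Benz and Gomez-Rodriguez (2023) showed that even a calibrated model may leave a decision maker with monotone trust unable to act optimally. This obstacle disappears under *alignment*, that is, when the probability of a positive outcome is monotone in both confidences.

Corvelo Benz, Straitouri and Gomez-Rodriguez (2026) then showed that alignment also speeds up learning. With i.i.d. cases and full feedback, it lowers the regret from $\Omega(\sqrt{|\mathcal H||\mathcal B|T})$ to $O(\sqrt{|\mathcal H|T\log T})$.

Their learner must observe the human confidence. So either the decision maker keeps statistics over thousands of cases, or she reports her confidence in each one, which takes time and is prone to noise. The designer of an AI system controls only the value on the screen. We ask whether the AI can do the learning without ever being told what the human thinks.

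**Our contributions.** We study an assistant that chooses one of $K+1$ values to display and then sees the decision, together with the outcome if the decision was positive. Its benchmark is the optimal decision given both confidences.

1. Under perfect alignment, an efficient assistant attains regret $\tilde O(\sqrt{\min\{|\mathcal H|,|\mathcal B|\}\,T})$ without knowing how the decision maker responds to the display (Theorem 4). General contextual bandit algorithms give a bound larger by a factor $\sqrt K\ge\sqrt{|\mathcal H|}$.
2. We extend alignment to an arbitrary class of policies monotone in the human confidence. If the class has Littlestone dimension $D$, an assistant who knows the decision maker's thresholds attains regret $\tilde O(\sqrt{DT})$. A learner who sees everything suffers $\Omega(\sqrt{DT})$. Thus, for every such class, elicitation and full feedback together are worth at most a polylogarithmic factor (Theorems 1 and 5).
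3. If the decision maker secretly revises her thresholds $S$ times, the additional regret is $\tilde O(\sqrt{ST})$, which cannot be improved in general. Our bounds also adapt to an unknown, time-varying degree of alignment.
4. Monotonicity of the optimal policy cannot replace alignment (Theorem 1(c)).

The main new tool is a scheme of side payments between experts, which lets the assistant explore only $O(\log T)$ displays at a time (Theorem 3).

**Further related work.** Vodrahalli et al. (2022) showed empirically that transforming the displayed confidence can improve decisions. They optimize the transformation offline, using a behavioral model fitted to elicited confidences. McLaughlin and Spiess (2024) design recommendations under models of compliance. Bordt and von Luxburg (2022) show that private information can make the regret of a human–machine team polynomial in the number of policies. Ananthakrishnan et al. (2026) obtain approximate regret bounds when both parties run learning algorithms. Our decision maker need not learn at all.

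Our problem is a contextual bandit, to which EXP4 (Auer et al., 2002) applies at the cost noted above. For a fixed distribution of cases, alignment makes the utility concave in the probability of a positive decision. Concavity in a *known* parameter gives $\tilde O(\sqrt T)$ regret in one dimension (Bubeck et al., 2015), and Bubeck and Eldan (2016) explore convex functions at geometrically spaced scales. Singla and Wang (2024) use concavity in quantiles for pricing against a *fixed* distribution. Here, the map from displays to decision probabilities is unknown and may change adversarially at every step. Chen and Rakhlin (2025) give a general framework for such partly adversarial environments, in which the relevant complexity must be bounded problem by problem.

Several ingredients are borrowed. Balancing opposing bets follows specialist algorithms (Freund et al., 1997) and defensive forecasting (Vovk et al., 2005). The variance bonus follows EXP4.P (Beygelzimer et al., 2011). The dynamic program is similar to that of Kotłowski et al. (2016). Our lower bounds adapt constructions of Ben-David et al. (2009) and Kleinberg and Leighton (2003).

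## 2 Learning to Assist without Elicitation

In this section, we first describe the task and then establish lower bounds on its complexity.

### 2.1 AI-Assisted Decision Making with Hidden Human Confidence

As in Corvelo Benz et al. (2026), decisions $a$ and labels $y$ are binary, and the human confidence $h$ lies in a finite totally ordered set $\mathcal H$. The utility $u(a,y)\in[0,1]$ is known and satisfies $u(1,1)>u(0,1)$ and $u(0,0)>u(1,0)$. The assistant sees features $x\in\mathcal X$. In their setting, $x$ is the AI confidence $b\in\mathcal B\subseteq[0,1]$.

The assistant displays a value $d\in\{0,\dots,K\}$. The decision maker has thresholds $\tau:\mathcal H\to[K]=\{1,\dots,K\}$ and decides $a=\mathbb I[d\ge\tau(h)]$. We assume that $\tau$ is strictly decreasing: the more confident she is that $y=1$, the less support she needs. In particular, $K\ge|\mathcal H|$.

Each step $t=1,\dots,T$, where $T\ge2$, proceeds as follows.

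1. The environment, knowing the past, chooses $x_t$, $h_t$, thresholds $\tau_t$ and an outcome probability $\eta_t$. We write $k_t=\tau_t(h_t)$.
2. The assistant sees only $x_t$ and draws a display $d_t$.
3. The decision is $a_t=\mathbb I[d_t\ge k_t]$. The label $y_t\sim\mathrm{Bernoulli}(\eta_t)$ is drawn independently of $d_t$.
4. The assistant sees $a_t$, and sees $y_t$ only if $a_t=1$.

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the past and on all choices in item 1.

The gain from deciding $1$ rather than $0$ is $r_t=u(1,y_t)-u(0,y_t)\in[-1,1]$. Its mean is $g_t=g(\eta_t)$, where
$$g(\eta)=\eta\,\big(u(1,1)-u(0,1)\big)-(1-\eta)\,\big(u(0,0)-u(1,0)\big)$$
is strictly increasing and $2$-Lipschitz. With $[z]_\pm=\max\{\pm z,0\}$, the regret against the optimal decisions is
$$R(T)=\sum_{t=1}^T\Big([g_t]_+(1-a_t)+[g_t]_-\,a_t\Big).$$
For i.i.d. cases with $\eta_t=P(Y=1\mid H=h_t,B=b_t)$, its expectation is the regret studied by Corvelo Benz et al. (2026).

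A function $\eta:\mathcal H\times\mathcal B\to[0,1]$ is *perfectly aligned* if it is nondecreasing in both arguments. Equivalently, all its superlevel sets, which are the optimal policies for different utilities, are monotone. This suggests a general definition.

**Definition.** Let $\Pi$ be a class of policies $\mathcal H\times\mathcal X\to\{0,1\}$ that are nondecreasing in $h$, including both constant policies. A function $\eta:\mathcal H\times\mathcal X\to[0,1]$ is *$\Pi$-aligned* if $\mathbb I[\eta>c]\in\Pi$ for every real $c$. The *alignment error* of a run is
$$\mathrm{Err}_\Pi=\inf_{\Pi\text{-aligned }\eta}\ \sum_{t=1}^T|\eta_t-\eta(h_t,x_t)|.$$

Perfect alignment corresponds to the class $\Pi_{\rm mon}$ of policies nondecreasing in both $h$ and $b$. Suppose that $\eta_t=\eta^*(h_t,b_t)$, where $\eta^*$ violates monotonicity by at most MAE, the maximum alignment error. Then $\mathrm{Err}_{\Pi_{\rm mon}}\le\mathrm{MAE}\cdot T$, as witnessed by $\eta(h,b)=\inf_{h'\ge h,\,b'\ge b}\eta^*(h',b')$.

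Throughout, $O$ and $\Omega$ hide universal constants, and $\tilde O$ hides factors polylogarithmic in $T$, $K$ and, when it is finite, $|\mathcal B|$. We assume that all random quantities are measurable.

### 2.2 Complexity of Learning to Assist

Consider complete binary trees whose internal nodes are points of $\mathcal H\times\mathcal X$. The *Littlestone dimension* of $\Pi$ is the largest depth of such a tree in which the branch labels along every path agree with some policy in $\Pi$. It is at most $\log_2|\Pi|$. For $\Pi_{\rm mon}$ it is at least $\min\{|\mathcal H|,|\mathcal B|\}$, because an antichain of that size can be labeled arbitrarily.

**Theorem 1.** *Let $u(a,y)=\mathbb I[a=y]$. The following worst-case bounds hold even if every label is observed.*

*(a) Let $\Pi$ have Littlestone dimension $D\le T$. On runs with $\mathrm{Err}_\Pi=0$, every learner has $\mathbb E[R(T)]=\Omega(\sqrt{DT})$, even if it observes $h_t$ and chooses $a_t$ itself.*

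*(b) Let $|\mathcal H|=4$, $|\mathcal B|=1$ and $K=5$, and allow $S$ changes of individual thresholds, where $2\le S\le T$. Every assistant has $\mathbb E[R(T)]=\Omega(\sqrt{ST})$, even for a known, perfectly aligned $\eta$.*

*(c) Let $|\mathcal H|\ge6$, $|\mathcal B|=1$ and $T\ge8$, and let the thresholds be fixed and known. On i.i.d. instances that have a monotone optimal policy, every assistant has $\mathbb E[R(T)]=\Omega(\min\{\sqrt{|\mathcal H|T},\,T^{2/3}\})$.*

The proofs of this and all later results are in Appendix A.

In the setting of (c), a learner who observes $h_t$ attains $O(\sqrt{T\log|\mathcal H|})$ by exponential weights over the monotone policies. So, when only the optimal policy is monotone, hiding the human confidence makes the dependence on $|\mathcal H|$ exponentially worse. We now show that alignment removes this cost.

## 3 Learning to Assist under Alignment

In this section, we first translate alignment into a statement about displays. We then present our algorithm and its key guarantee, and derive regret bounds that match Theorem 1(a) and (b).

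### 3.1 Optimal Displays under Alignment

**Proposition 2.** *Let $\eta$ be nondecreasing in $h$, and let $\tau$ be strictly decreasing. For real $\gamma$, define*
$$\theta_\gamma(x)=\max\big(\{0\}\cup\{\tau(h):g(\eta(h,x))>\gamma\}\big).$$
*Then $\tau(h)\le\theta_\gamma(x)$ if and only if $g(\eta(h,x))>\gamma$. Under perfect alignment, $\theta_\gamma$ is nondecreasing on $\mathcal B$ and has at most $\min\{|\mathcal H|,|\mathcal B|\}$ jumps.*

Displaying $\theta_0(x)$ thus induces the optimal decision, whatever the human confidence. By Theorem 1(c), the existence of this display is not enough for fast learning. Our algorithm also uses the displays $\theta_\gamma$ with $\gamma\ne0$, which describe the size of the gain.

### 3.2 An Efficient Algorithm for Learning to Assist under Alignment

The algorithm aggregates $N\ge2$ experts, divided into positive experts $\mathcal I^+$ and negative experts $\mathcal I^-$. A positive expert has sign $\sigma_i=1$ and favors the decision $a^i=1$. A negative expert has $\sigma_i=-1$ and $a^i=0$.

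Before $d_t$ is drawn, expert $i$ issues a *claim* $\phi_{i,t}:[K]\to[0,1]$. Positive claims must be nonincreasing and negative claims nondecreasing. The claim asserts that $\sigma_ig_t\ge\phi_{i,t}(k_t)$ whenever $\phi_{i,t}(k_t)>0$. We record how much claimed gain is missed and how much the expert overstates:
$$\mathrm{miss}_i=\sum_t\phi_{i,t}(k_t)\,\mathbb P_t(a_t\ne a^i),\qquad \mathrm{over}_i=\sum_te_{i,t},$$
where $e_{i,t}=\mathbb I[\phi_{i,t}(k_t)>0]\cdot[\phi_{i,t}(k_t)-\sigma_ig_t]_+$.

If $k_t$ were observed, each expert could bet on $r_t$ whenever its claim applies, and the assistant could favor the richer side. With $k_t$ hidden, bets can be settled only at the resolution of the displays that are explored, and each explored display adds variance. We therefore group the thresholds into $O(\log T)$ cells.

The difficulty is that an expert whose claim ends inside a cell cannot safely bet on that cell, and the environment may place every case there. We solve this with a *transfer*, which pays such an expert whenever $k_t$ falls in the cell, regardless of the label. This event can be estimated from decisions alone. The payment comes from the experts who bet on the whole cell. Their own claims imply that they can afford it, and the cells are chosen so that they carry enough weight.

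For $f:\{0,\dots,K+1\}\to\mathbb R$, write $\nabla f(d)=f(d)-f(d+1)$.

---

**Algorithm 1: Learning to assist without elicitation**

Set $\lambda=\min\{1/256,\sqrt{\log N/(T\log T)}\}$, $\delta=8\lambda$ and $w_i=1/N$. At each step $t$, receive the claims $\phi_i=\phi_{i,t}$ and do the following.

**1. Form cells.** Let $F^\pm=\sum_{i\in\mathcal I^\pm}w_i\phi_i$. The cells are the maximal intervals of $[K]$ on which both $\lfloor\log_2(F^++\delta)\rfloor$ and $\lfloor\log_2(F^-+\delta)\rfloor$ are constant. Let $\mathcal E$ consist of $0$ and the right endpoints of the cells.

Let $\overline\phi_i(k)$ and $\underline\phi_i(k)$ be the maximum and minimum of $\phi_i$ on the cell of $k$, and let $\chi_i=\mathbb I[\underline\phi_i>0]$.

**2. Set stakes and transfers.** On $[K]$, define
$$W^\pm=\delta+\sum_{i\in\mathcal I^\pm}w_i\chi_i,\qquad z^\pm=\frac{W^\mp}{W^++W^-}.$$
For $i\in\mathcal I^\pm$, let $z_i=z^\pm$ and
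$$s_i=2\sigma_i\chi_iz_i,\qquad m_i=(\overline\phi_i-2\underline\phi_i)\,z_i.$$
Extend $s_i$ and $m_i$ by zero at $0$ and $K+1$. Let $v_i=|\nabla s_i|+|\nabla m_i|$.

**3. Display.** Let $d^*=\max(\{0\}\cup\{k\in[K]:z^+(k)\le1/2\})$. Draw $d_t$ from
$$p(d)=\delta\,\mathbb I[d\in\mathcal E]+\frac1{68}\sum_iw_iv_i(d)+\rho\,\mathbb I[d=d^*],$$
where $\rho$ makes $p$ sum to one.

**4. Update.** Compute
$$\hat G_i=a_t\,\frac{r_t\nabla s_i(d_t)+\nabla m_i(d_t)}{p(d_t)},\qquad V_i=\sum_{d\in\mathcal E}\frac{v_i(d)^2}{p(d)}.$$
Multiply $w_i$ by $\exp(\lambda\hat G_i+\lambda^2V_i)$ and normalize.

---

The update uses the label only when $a_t=1$. The following theorem is the key to all our upper bounds. It makes no assumption on how $k_t$ is generated, and its bound does not depend on $K$.

**Theorem 3.** *For any environment and any experts, Algorithm 1 satisfies*
$$\mathbb E\Big[\max_i\big(\mathrm{miss}_i-6\,\mathrm{over}_i\big)\Big]=O\big(\sqrt{T\log T\,\log N}\big).$$

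For example, suppose that $g_t=\bar g(k_t,x_t)$ for some $\bar g$ in a finite class $\mathcal G$ of $[-1,1]$-valued functions nonincreasing in $k$. Use the positive and negative parts of each function as claims. The two true claims never overstate, and their expected misses add up to the expected regret. Hence $\mathbb E[R(T)]=O(\sqrt{T\log T\log(2|\mathcal G|)})$, however many confidence levels and displays there are.

Under perfect alignment, we use as experts all candidates for the maps $\theta_\gamma$ of Proposition 2, with $\gamma=\pm2^{-j}$.

**Theorem 4.** *Let $\mathcal X=\mathcal B$ be finite, and let the thresholds be fixed but unknown. An assistant using $\mathrm{poly}(|\mathcal B|,K,\log T)$ arithmetic operations per step attains*
$$\mathbb E[R(T)]=O\Big(\sqrt{\min\{|\mathcal H|,|\mathcal B|\}\,T\log(K|\mathcal B|T)}\;\log^{3/2}T+\mathbb E[\mathrm{Err}_{\Pi_{\rm mon}}]\log T\Big).$$
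*For i.i.d. cases under perfect alignment, regret $\tilde O(\sqrt{|\mathcal H|T})$ is attainable for every $\mathcal B\subseteq[0,1]$.*

By Theorem 1(a), the first term is optimal up to logarithmic factors even for a learner who observes everything.¹

Next, we allow an arbitrary policy class and a decision maker who changes her behavior. Fix a known initial guess $\tau_0$, and call each pair $(t,h)$ with $\tau_t(h)\ne\tau_{t-1}(h)$ a *revision*. Revisions are hidden and may depend on the past in any way. Not knowing the initial thresholds costs at most $|\mathcal H|$ revisions.

**Theorem 5.** *Let $\Pi$ have Littlestone dimension $D$, and suppose that there are at most $S$ revisions. An assistant who knows $\Pi$ and $S$ attains*
$$\mathbb E[R(T)]=O\Big(\sqrt{(D+S)\,T\log(KT)}\;\log^{3/2}T+\mathbb E[\mathrm{Err}_\Pi]\log T\Big).$$

With known thresholds and $\mathrm{Err}_\Pi=0$, Theorems 1(a) and 5 determine the minimax regret of every class with $D\le T$. It is $\sqrt{DT}$ up to logarithmic factors, whether or not the human confidence is observed and whether feedback is full or partial.

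Theorem 5 has two further consequences.

- **The aligned model can be unknown.** Suppose that the outcome probability is a perfectly aligned function of $(h,f(x))$ for an unknown $f$ in a finite class $\mathcal F$ of models with values in a finite set $\mathcal B$. Then $D\le\log_2|\mathcal F|+|\mathcal H|\log_2(|\mathcal B|+1)$. With fixed unknown thresholds, the regret is $\tilde O(\sqrt{(|\mathcal H|+\log|\mathcal F|)T})$.
- **The human can learn too.** Suppose that she refits her strictly ordered thresholds at steps $1,2,4,\dots$ by any rule. Then $S=O(|\mathcal H|\log T)$. Under perfect alignment with finite $\mathcal B$, the regret is still $\tilde O(\sqrt{|\mathcal H|T})$.

**Remark.** The algorithm of Corvelo Benz et al. (2026) uses only monotonicity in $b$. By Theorem 1(c), that is insufficient once $h$ is hidden. In contrast, monotonicity in $h$ alone gives regret $\tilde O(\sqrt{|\mathcal B|T})$, by using all maps $\mathcal B\to\{0,\dots,K\}$ in the proof of Theorem 4. The assistant can therefore correct an arbitrarily ordered AI score.

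¹ Corvelo Benz et al. (2026) also state a bound of $O(\sqrt{T\log T})$ when $\sqrt{|\mathcal H|}=O(\log T)$. The last inequality of their proof carries a factor $|\mathcal H|^{1/4}$. With that factor, their bound is at least of order $\sqrt{|\mathcal H|T}$ in this range.

## 4 Discussion and Limitations

**Model of the decision maker.** Strictly decreasing thresholds are what make the optimal decisions reachable through the display. Theorem 3 does not need them. It covers noisy or coinciding thresholds, with claims about the gain given the realized threshold. It also tolerates steps on which she ignores the display, that is, $k_t\in\{0,K+1\}$. Stakes and transfers vanish there, so the bound holds with those steps omitted from both sums. Our results do not cover trust that is non-monotone in the display.

**Scope of the guarantees.** Alignment must hold, up to the error term, conditionally on all the features that the assistant uses. The assistant in Theorem 5 need not be computationally efficient. We have not optimized constants or logarithmic factors, and we report no experiments.

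**Broader impact.** The display is chosen for its effect on the decision and is in general not a calibrated probability. Presenting it as one could mislead users, a concern also raised by Vodrahalli et al. (2022). It should be presented as the strength of a recommendation, under a utility that the decision maker has agreed to.

## 5 Conclusions

We have shown that, under alignment, an AI assistant can learn to induce optimal decisions without observing the human confidence, from partial feedback and on adversarial sequences. Up to logarithmic factors, it learns as fast as an ideal decision maker who sees everything. This relies on the monotonicity of the outcome probability itself, and fails if only the optimal policy is monotone.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Here $g(\eta)=2\eta-1$. In (a) and (b), we use the following consequence of Pinsker's inequality. If two equally likely scenarios generate observations with KL divergence at most $1$, then any guess of the scenario is wrong with probability at least $(1-1/\sqrt2)/2>1/7$. Steps left over after the last block continue that block and add nonnegative regret.

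**(a)** Take a tree of depth $D$ as in the definition of the Littlestone dimension. Draw a path $\xi\in\{0,1\}^D$ uniformly, and let $\pi_\xi\in\Pi$ agree with it. Set
$$n=\lfloor T/D\rfloor,\qquad \epsilon=\frac1{2\sqrt n},\qquad \eta=\frac12+\epsilon\Big(\pi_\xi-\frac12\Big).$$
Every superlevel set of $\eta$ is $\pi_\xi$ or a constant policy, so $\eta$ is $\Pi$-aligned.

In block $j\le D$, present the $j$-th node of the path $n$ times. This node depends only on $\xi_1,\dots,\xi_{j-1}$, and its optimal decision is $\xi_j$. Given those earlier bits, the two values of $\xi_j$ generate observations up to the end of the block with divergence
$$n\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4n\epsilon^2=1.$$
Each wrong decision costs $\epsilon$. The expected regret, averaged over $\xi$, is therefore at least $Dn\epsilon/7=\Omega(\sqrt{DT})$.

**(b)** Use $\lfloor S/2\rfloor$ blocks of length $n=\lfloor T/\lfloor S/2\rfloor\rfloor$, and let $\epsilon=1/(8\sqrt n)$. List the four levels from most to least confident. Draw them i.i.d. with probabilities $(\frac12-\epsilon,\epsilon,\epsilon,\frac12-\epsilon)$, and let $\eta=(\frac34,\frac34,\frac14,\frac14)$.

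At the start of each block, choose the thresholds uniformly from $(1,2,3,5)$ and $(1,3,4,5)$. This changes at most two thresholds per block. The optimal display is $2$ in the first case and $3$ in the second. Every other display costs at least $\epsilon/2$ in expectation.

The law of $(a_t,y_t)$ differs between the two cases only for displays $2$ and $3$. For these, each of the four outcomes has probability at least $1/16$, and this probability changes by at most $\epsilon$. The divergence per step is at most the $\chi^2$ divergence, which is at most $64\epsilon^2=1/n$. The expected regret is thus at least $\lfloor S/2\rfloor n\epsilon/14=\Omega(\sqrt{ST})$.

**(c)** Let $n=\min\{\lfloor|\mathcal H|/2\rfloor-1,\lfloor T^{1/3}\rfloor\}\ge2$. Use $2n+2$ levels, numbered $0,\dots,2n+1$ from most to least confident. The two extreme levels have probability $1/4$ each, and the others have probability $1/(4n)$ each.

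Set $\Delta=\frac18\sqrt{n/T}$ and $\epsilon=4n\Delta\le1/2$. In instance $j\in[n]$, the mean gain is $\epsilon$ at level $2j-1$, is $-\epsilon$ at level $2j$, and is $0$ elsewhere. Deciding $1$ exactly on the levels up to $2j-1$ is monotone and optimal. In instance $0$, all mean gains are $0$.

Let $N_j$ count the steps whose display separates levels $2j-1$ and $2j$, so that $\sum_jN_j\le T$. In instance $j$, any other display costs $\Delta$ in expectation and gives $(a_t,y_t)$ the same law as in instance $0$.

For a separating display, $q=\mathbb P(a_t=1)$ lies in $[\frac14,\frac34]$. The conditional mean of $r_t$ is $\Delta/q$ given $a_t=1$, and $-\Delta/(1-q)$ given $a_t=0$. Since $-\frac12\log(1-z^2)\le z^2$ for $|z|\le\frac12$, the divergence from instance $0$ to instance $j$ on such a step is at most $\Delta^2/q+\Delta^2/(1-q)\le6\Delta^2$.

Write $\mathbb E^j$ for expectation in instance $j$. The chain rule and Pinsker's inequality give $\mathbb E^jN_j\le\mathbb E^0N_j+T\Delta\sqrt{3\,\mathbb E^0N_j}$. By concavity of the square root,
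$$\frac1n\sum_{j=1}^n\mathbb E^jN_j\le\frac Tn+T\Delta\sqrt{3T/n}\le\frac{3T}4.$$
Some instance therefore has expected regret at least $\Delta T/4=\sqrt{nT}/32$. ∎

### A.2 Proof of Proposition 2

If $g(\eta(h,x))>\gamma$, then $\tau(h)\le\theta_\gamma(x)$ by definition. Conversely, suppose that $\tau(h)\le\theta_\gamma(x)$. Since $\tau(h)\ge1$, there is an $h'$ with $\tau(h)\le\tau(h')$ and $g(\eta(h',x))>\gamma$. As $\tau$ is strictly decreasing, $h\ge h'$, and so $g(\eta(h,x))>\gamma$.

Under perfect alignment, the set defining $\theta_\gamma(b)$ grows with $b$. Hence $\theta_\gamma$ is nondecreasing. It takes at most $\min\{|\mathcal H|+1,|\mathcal B|\}$ values. ∎

### A.3 Proof of Theorem 3

Let $L=2\lceil\log_2(1/\delta)\rceil+2$. Since $\delta\le1/32$, we have $L\delta\le1/2$. We first analyze one step, omitting the index $t$ where possible. Define
$$G_i=g_t\,s_i(k_t)+m_i(k_t).$$

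**Lemma 6.** *At every step, $p$ is a probability distribution supported on $\mathcal E$, and the following hold for all $i$.*

1. $\mathbb P_t(a_t\ne a^i)\le3z_i(k_t)+L\delta$.
2. $G_i\ge z_i(k_t)\phi_i(k_t)-2e_{i,t}$.
3. $\sum_jw_jG_j\le3\delta$.
4. $\mathbb E_t\hat G_i=G_i$ *and* $\mathbb E_t\hat G_i^2\le V_i$.
5. $|\lambda\hat G_i|\le\frac12$, $\ \lambda^2V_i\le\frac12$ *and* $\sum_jw_jV_j\le272L$.

**Proof.**

*Cells.* Each of the two functions $\lfloor\log_2(F^\pm+\delta)\rfloor$ is monotone, with values between $-\lceil\log_2(1/\delta)\rceil$ and $0$. So there are at most $L-1$ cells, and $|\mathcal E|\le L$. The functions $s_i$, $m_i$ and $z^\pm$ are constant on cells. Hence $v_i$ vanishes outside $\mathcal E$, and $d^*\in\mathcal E$.

On a cell, all positive claims attain their maximum at the left endpoint and their minimum at the right endpoint. The reverse holds for negative claims. Since $F^\pm+\delta$ varies by a factor of at most $2$ on a cell,
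$$\sum_{i\in\mathcal I^\pm}w_i\overline\phi_i\le2\sum_{i\in\mathcal I^\pm}w_i\underline\phi_i+\delta.\tag{1}$$

*Variation of stakes and transfers.* Since $W^+$ is nonincreasing and $W^-$ is nondecreasing, $z^+$ is nondecreasing. Also, $z^++z^-=1$.

Fix $i\in\mathcal I^+$, and let $f$ be any of $\chi_i$, $\overline\phi_i$ and $\underline\phi_i$. Each is nonincreasing with values in $[0,1]$. Extend $f$ and $z^+$ monotonically by $f(0)=z^+(K+1)=1$ and $f(K+1)=z^+(0)=0$. Then $fz^+$ vanishes at $0$ and $K+1$, and
$$|\nabla(fz^+)(d)|\le z^+(d)\,|\nabla f(d)|+f(d+1)\,|\nabla z^+(d)|.$$
For each $k\in[K]$, monotonicity and telescoping give
$$\sum_{d<k}|\nabla(fz^+)(d)|\le2z^+(k),\qquad\sum_{d\ge k}|\nabla(fz^+)(d)|\le2f(k).$$
Consequently,
$$\sum_{d<k}v_i(d)\le10z^+(k),\qquad\sum_{d\ge k}v_i(d)\le2\big(2\chi_i+\overline\phi_i+2\underline\phi_i\big)(k).\tag{2}$$
By (1) and $\underline\phi_i\le\chi_i$, the weighted sum of the last bound over $\mathcal I^+$ is at most $12W^+(k)$. This is at most $24z^-(k)$, because $W^++W^-\le2$.

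The reflection $k\mapsto K+1-k$, $d\mapsto K-d$ gives the corresponding bounds for $\mathcal I^-$. Writing $\bar v=\sum_iw_iv_i$ and adding the two groups, we obtain
$$\sum_{d<k}\bar v(d)\le34z^+(k),\qquad\sum_{d\ge k}\bar v(d)\le34z^-(k).\tag{3}$$
Thus $\sum_d\bar v(d)\le34$ and $\rho\ge1-L\delta-\frac12\ge0$. So $p$ is a probability distribution supported on $\mathcal E$.

*Statement 1.* If $d^*<k$, then $z^+(k)>1/2$. If $d^*\ge k$, then $z^-(k)\ge1/2$. Together with (3), this gives
$$\sum_{d<k}p(d)\le L\delta+\tfrac52z^+(k),\qquad\sum_{d\ge k}p(d)\le L\delta+\tfrac52z^-(k).$$
At $k=k_t$, these sums are $\mathbb P_t(a_t=0)$ and $\mathbb P_t(a_t=1)$.

*Statement 2.* Evaluate all functions at $k_t$. Since $\underline\phi_i=\chi_i\underline\phi_i$,
$$G_i=z_i\Big(\overline\phi_i+2\chi_i\big(\sigma_ig_t-\underline\phi_i\big)\Big).$$
If $\chi_i=1$, then $\phi_i\ge\underline\phi_i>0$, so $\sigma_ig_t-\underline\phi_i\ge-e_{i,t}$. The statement follows from $\overline\phi_i\ge\phi_i$ and $0\le z_i\le1$.

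*Statement 3.* Since $W^+z^+=W^-z^-$,
$$\sum_iw_is_i=2(W^+-\delta)z^+-2(W^--\delta)z^-=2\delta(z^--z^+).$$
This has absolute value at most $2\delta$, and $|g_t|\le1$. By (1), we also have $\sum_iw_im_i\le\delta z^++\delta z^-=\delta$.

*Statement 4.* The label and the display are conditionally independent, and $\nabla s_i$ and $\nabla m_i$ vanish outside $\mathcal E$. Hence
$$\mathbb E_t\hat G_i=\sum_{d=k_t}^K\big(g_t\nabla s_i(d)+\nabla m_i(d)\big)=G_i.$$
The second-moment bound follows from $|\hat G_i|\le v_i(d_t)/p(d_t)$.

*Statement 5.* We have $\sigma_is_i\in[0,2]$ and $m_i\in[-1,1]$, so $v_i\le4$. By (2) and its reflection, $\sum_dv_i(d)\le20$. Since $p\ge\delta=8\lambda$ on $\mathcal E$, it follows that $|\lambda\hat G_i|\le1/2$ and $\lambda^2V_i\le80\lambda^2/\delta=10\lambda\le1/2$. Finally,
$$\sum_iw_iV_i\le4\sum_{d\in\mathcal E}\frac{\bar v(d)}{p(d)}\le272L.\qquad∎$$

We now prove the theorem. Define two potentials, both equal to $1$ at $t=0$:
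$$\Phi_t=\frac1N\sum_i\exp\sum_{t'\le t}\big(\lambda\hat G_{i,t'}+\lambda^2V_{i,t'}\big),$$
$$\Psi_t=\frac1N\sum_i\exp\sum_{t'\le t}\big(\lambda G_{i,t'}-\lambda\hat G_{i,t'}-\lambda^2V_{i,t'}\big).$$
We use $e^z\le1+z+z^2$ for $|z|\le\frac12$, and $e^z\le1+2z$ for $0\le z\le\frac12$. By Lemma 6, $1+\lambda G_i+\lambda^2V_i\le2$, and therefore
$$\begin{aligned}\mathbb E_t\frac{\Phi_t}{\Phi_{t-1}}&\le\sum_iw_i(1+2\lambda^2V_i)(1+\lambda G_i+\lambda^2V_i)\\&\le\sum_iw_i(1+\lambda G_i+5\lambda^2V_i)\\&\le1+24\lambda^2+1360\lambda^2L.\end{aligned}$$
Hence $\mathbb E\Phi_T\le\exp(1400\lambda^2LT)$. Similarly,
$$\mathbb E_te^{-\lambda\hat G_i}\le1-\lambda G_i+\lambda^2V_i\le e^{-\lambda G_i+\lambda^2V_i},$$
so $\mathbb E\Psi_T\le1$.

Multiplying the $i$-th terms of the two potentials shows that $\exp(\lambda\sum_tG_{i,t})\le N^2\Phi_T\Psi_T$ for every $i$. Taking logarithms and applying Jensen's inequality to each potential gives
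$$\mathbb E\max_i\sum_tG_{i,t}\le\frac{2\log N}\lambda+1400\lambda LT.$$
Statements 1 and 2 of Lemma 6 give $\mathrm{miss}_i\le3\sum_tG_{i,t}+6\,\mathrm{over}_i+L\delta T$. Thus
$$\mathbb E\max_i(\mathrm{miss}_i-6\,\mathrm{over}_i)\le\frac{6\log N}\lambda+4208\lambda LT.$$
If $\lambda=\sqrt{\log N/(T\log T)}$, then $L=O(\log T)$ and the theorem follows. Otherwise $\log N\ge T\log T/256^2$, and the trivial bound $\mathrm{miss}_i\le T$ suffices. ∎

### A.4 Proof of Theorem 4

We first turn Theorem 3 into a regret bound. Let $\Theta$ be a finite set of *rules*, each of which proposes a display $\theta_t\in\{0,\dots,K\}$ before $d_t$ is drawn. Given a run, call a sequence $\bar g\in[-1,1]^T$ *covered* if, for every real $\gamma$, some rule satisfies
$$\mathbb I[k_t\le\theta_t]=\mathbb I[\bar g_t>\gamma]\quad\text{for all }t.$$
Let $J=\lceil\log_2T\rceil$. For each rule and each $j\in[J]$, create a positive expert with claims $2^{-j}\,\mathbb I[k\le\theta_t]$ and a negative expert with claims $2^{-j}\,\mathbb I[k>\theta_t]$.

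**Lemma 7.** *With these $N=2J|\Theta|$ experts, Algorithm 1 satisfies*
$$\mathbb E[R(T)]=O\Big(\sqrt{T\log N}\,\log^{3/2}T+\log T\cdot\mathbb E\inf_{\bar g\text{ covered}}\sum_t|g_t-\bar g_t|\Big).$$

**Proof.** We have $\mathbb E[R(T)]=\mathbb E[\tilde R]$, where
$$\tilde R=\sum_t\Big([g_t]_+\mathbb P_t(a_t=0)+[g_t]_-\mathbb P_t(a_t=1)\Big).$$
Fix a run and a covered sequence $\bar g$, and let $Q=\sum_t|g_t-\bar g_t|$. Replacing $g_t$ by $\bar g_t$ changes $\tilde R$ by at most $Q$. Summing a geometric series gives
$$[\bar g_t]_+\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbb I[\bar g_t>2^{-j}],\qquad[\bar g_t]_-\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbb I[\bar g_t\le-2^{-j}].$$
Since $\bar g$ is covered, each of the $2J$ summands equals $\phi_{i,t}(k_t)$ for all $t$, for some expert $i$ of the corresponding sign. Whenever this value is positive, it is at most $\sigma_i\bar g_t$. Hence $\mathrm{over}_i\le Q$ for each of these experts, and
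$$\tilde R\le1+2J\max_i(\mathrm{miss}_i-6\,\mathrm{over}_i)+(12J+1)\,Q.$$
Take the infimum over $\bar g$, take expectations, and apply Theorem 3. ∎

*Regret.* Let $\kappa=\min\{|\mathcal H|,|\mathcal B|\}$. Let $\Theta$ consist of the nondecreasing maps $\theta:\mathcal B\to\{0,\dots,K\}$ with at most $\kappa$ jumps, where $\theta$ proposes $\theta(b_t)$. Then $|\Theta|\le(K+1)^{\kappa+1}|\mathcal B|^\kappa$, so $\log N=O(\kappa\log(K|\mathcal B|T))$.

By Proposition 2, the sequence $\bar g_t=g(\eta(h_t,b_t))$ is covered for every perfectly aligned $\eta$. Since $g$ is $2$-Lipschitz, the infimum in Lemma 7 is at most $2\,\mathrm{Err}_{\Pi_{\rm mon}}$. This proves the regret bound.

*Running time.* Experts with the same sign $\sigma$, the same $j$ and the same value $\theta(b_t)$ issue the same claim and receive the same update. So the algorithm needs only the total weights of these $2J(K+1)$ groups.

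For the same reason, the unnormalized weight of expert $(\sigma,j,\theta)$ has the form $\prod_b\omega_{\sigma,j}(b,\theta(b))$, and step $t$ changes only the entries $\omega_{\sigma,j}(b_t,\cdot)$. The group weights are marginals of this product. A forward–backward recursion over $b$ computes them, using as its state the current value of $\theta$ and the number of jumps so far. There are at most $(K+1)(\kappa+1)$ states for each $b$.

*Arbitrary $\mathcal B$.* Let the cases be i.i.d., with $\eta_t=\eta(h_t,b_t)$ for a perfectly aligned $\eta$. Spend the first $n=\lceil\sqrt{|\mathcal H|T}\rceil$ steps recording $b_1,\dots,b_n$. We may assume $n\le T-2$, since otherwise the claim is trivial.

For $t>n$, let $\beta_t$ be the largest element of $\{-\infty,b_1,\dots,b_n\}$ that is at most $b_t$, and set $\eta(h,-\infty)=0$. Run the assistant above on this finite grid, with features $\beta_t$.

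Fix $h$ and $t>n$. Round each of the $n+1$ points $b_1,\dots,b_n,b_t$ down to the grid formed by $-\infty$ and the other $n$ points. The resulting decreases of $\eta(h,\cdot)$ sum to at most $1$. By exchangeability,
$$\mathbb E[\eta(h,b_t)-\eta(h,\beta_t)]\le\frac1{n+1}.$$
Summing over $h$ and $t$, the expected alignment error on the grid is at most $|\mathcal H|T/(n+1)\le\sqrt{|\mathcal H|T}$. The first $n$ steps cost at most $n$, so the total regret is $\tilde O(\sqrt{|\mathcal H|T})$. ∎

### A.5 Proof of Theorem 5

We use the following result of Ben-David et al. (2009); see also Shalev-Shwartz and Ben-David (2014, Lemma 21.13).

**Lemma 8.** *Let $\Pi$ have Littlestone dimension $D$, and let $n\ge1$. There are at most $\sum_{j\le D}\binom nj\le(n+1)^D$ predictors with the following properties. Each labels the $\ell$-th point of a sequence using only the first $\ell$ points, and no labels. For every sequence of $n$ points and every $\pi\in\Pi$, some predictor agrees with $\pi$ on the whole sequence.*

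Take $n=|\mathcal H|T$. At step $t$, feed each predictor the points $(h,x_t)$ for all $h\in\mathcal H$. This does not require knowing $h_t$. Let $U_t\subseteq\mathcal H$ be the set of levels that the predictor labels $1$.

There are at most $(|\mathcal H|KT+1)^S$ threshold histories $\hat\tau_1,\dots,\hat\tau_T$ with at most $S$ revisions. For each predictor and each such history, define the rule
$$\theta_t=\max\big(\{0\}\cup\{\hat\tau_t(h):h\in U_t\}\big).$$
Since $|\mathcal H|\le K$ and $D\ge1$, the number of experts satisfies $\log N=O((D+S)\log(KT))$.

Fix a run, a $\Pi$-aligned function $\eta$ and a real $\gamma$. Since $g$ is strictly increasing and affine, $\mathbb I[g(\eta)>\gamma]\in\Pi$. By Lemma 8, some predictor has $U_t=\{h:g(\eta(h,x_t))>\gamma\}$ for all $t$. Pair it with the threshold history that occurred in the run. By Proposition 2, the resulting rule satisfies
$$\mathbb I[k_t\le\theta_t]=\mathbb I[g(\eta(h_t,x_t))>\gamma]\quad\text{for all }t.$$
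Hence $\bar g_t=g(\eta(h_t,x_t))$ is covered. The rule may depend on the whole run, because the maximum in Theorem 3 is inside the expectation. The infimum in Lemma 7 is therefore at most $2\,\mathrm{Err}_\Pi$, and the theorem follows. ∎
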